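\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\Ss}{\Sigma}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\KR}{\mathcal{R}}
\newcommand{\KL}{\mathcal{L}}
\newcommand{\KD}{\mathcal{D}}
\newcommand{\rH}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmid}{;\,}

\begin{document}
\pagestyle{headings}

\title{On the topology of solution sets of linear interval parametric systems and a Fredholm alternative for their kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topology of linear interval parametric systems}
\institute{}
\maketitle

\begin{abstract}
We study the united solution set of $m$ linear equations in $n$ unknowns whose coefficients depend affinely on interval parameters. We prove that its complement is homotopy equivalent to the complement of one half of the kernel of the transposed system. This determines the compactly supported cohomology of the solution set, and in particular the number of its bounded components. For all $m$ and $n$, we classify the homotopy types that the complement can have. Under a nondegeneracy condition, valid for almost every midpoint matrix, we determine the ordinary cohomology as well. As a consequence, a nondegenerate ordinary square interval system has at most $2^{n-1}+1$ components, and the bound is sharp. Finally, the solution set of a regular square system is contractible. We prove that it is a topological ball if, at every solution, the parameters can move the residual in every direction.
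\end{abstract}

\section{Introduction}

A method for enclosing the solutions of an uncertain linear system needs to know whether they form a bounded set, and into how many pieces that set falls. For a real system, such questions are settled by the kernel and by the Fredholm alternative. This paper develops a counterpart of the alternative for systems with interval parameters. We first fix the notation.

\subsubsection*{Intervals and interval systems.}
An interval matrix with midpoint $A^c$ and radius $A^\Delta\geq0$ consists of the matrices $A$ with $|A-A^c|\leq A^\Delta$ entrywise, and similarly for vectors. In an \emph{ordinary} interval system, all coefficients vary independently. By the Oettli--Prager theorem \cite{OetPra}, its solutions are described by $|A^cx-b^c|\leq A^\Delta|x|+b^\Delta$, so they form a convex set in each orthant. The symbol $\|\cdot\|$ denotes the Euclidean norm, $S^{n-1}$ the unit sphere of $\R^n$, and $\simeq$ homotopy equivalence.

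\subsubsection*{Linear interval parametric system.}
Let $A^{(k)}\in\R^{m\times n}$, $b^{(k)}\in\R^m$ and
$$
A(p)=A^{(0)}+\sum_{k=1}^Kp_kA^{(k)},\qquad b(p)=b^{(0)}+\sum_{k=1}^Kp_kb^{(k)}.
$$
The parameter $p$ ranges over a box, which we may rescale to $\pp=[-1,1]^K$. The \emph{(united) solution set} is
$$
\Ss=\{x\in\R^n\mmid \exists p\in\pp: A(p)x=b(p)\}.
$$
A square system is \emph{regular} if $A(p)$ is nonsingular for every $p\in\pp$.

\subsubsection*{Kernels and unboundedness.}
We represent the \emph{right kernel} and the \emph{left kernel} by their unit vectors,
\begin{align*}
\KR&=\{y\in S^{n-1}\mmid \exists p\in\pp: A(p)y=0\},\\
\KL&=\{w\in S^{m-1}\mmid \exists p\in\pp: A(p)^Tw=0\}.
\end{align*}
Hlad\'{\i}k \cite{Hla2020} asked how far the right kernel governs unboundedness of $\Ss$. He showed that it contains the direction of every ray in $\Ss$, and that it can be larger. We show that an exact relation does exist. It involves the \emph{half-kernel}
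$$
\KD=\{w\in S^{m-1}\mmid \exists p\in\pp: A(p)^Tw=0,\ b(p)^Tw\geq0\},
$$
so called because $\KL=\KD\cup(-\KD)$.

The classical topological results concern ordinary square systems. In the regular case, $\Ss$ is compact and connected; see Beeck \cite{Bee} and Rohn \cite{Roh} for its structure. In the singular case, Jansson \cite{Jan} proved that every component is unbounded, which is the basis of the regularity test in \cite{JanRoh}. For parametric systems, Popova \cite{Pop} related regularity to boundedness, and Alefeld, Kreinovich and Mayer \cite{AKM} obtained arbitrary semialgebraic shapes as projections of solution sets. We know of no earlier description of the cohomology of $\Ss$.

\subsubsection*{Results.}
The main result, Theorem~\ref{thmDual}, holds for every system and states that
$$
\R^n\setminus\Ss\ \simeq\ S^{m-1}\setminus\KD.
$$
It counts the bounded components of $\Ss$, and Jansson's theorem is its simplest case. Theorem~\ref{thmClass} then lists exactly the homotopy types of $\R^n\setminus\Ss$ for given $m,n$ and an unrestricted number of parameters. For nondegenerate systems, Theorem~\ref{thmGen} gives the cohomology of $\Ss$ itself. Theorem~\ref{thmBall} shows that a regular system has a ball as its solution set, provided a rank condition holds. It suffices that each entry of the right-hand side has a parameter of its own.

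The two-projection argument behind Theorem~\ref{thmDual} goes back to Dowker \cite{Dow}. Agrachev \cite{Agr} studied quadratic inequalities through a related passage to multipliers. Frick, Hosseini and Vasileuski \cite[Sect.~5.1]{FHV} use a nerve argument to compare the complexes of a sign matrix and of its transpose, which is a discrete counterpart of our comparison of $\KR$ with $\KL$.

\subsubsection*{Road map.}
Section~\ref{sGen} contains the duality and the classification. Section~\ref{sSpec} treats nondegenerate, ordinary and regular systems. Section~\ref{sExt} discusses inequalities, other parameter domains and AE solutions.

\section{General results}\label{sGen}

The set $\Ss$ is closed and semialgebraic, and $\KR,\KL,\KD$ are compact and semialgebraic. We refer to \cite{BCR} for semialgebraic geometry. (Co)homology has integer coefficients, and $\rH^{-1}(\emptyset)=\rH_{-1}(\emptyset)=\Z$. The compactly supported cohomology is $H^k_c(\Ss)=\rH^k(\Ss\cup\{\infty\})$, taken in the sphere $\R^n\cup\{\infty\}$. The rank of $H^0_c(\Ss)$ is the number of bounded components of $\Ss$. We need two classical tools.

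\begin{description}
\item[(T1)] \emph{Alexander duality} \cite[Sect.~6.2]{Spa}. For compact semialgebraic sets $Y\subseteq X\subseteq S^N$,
$$
\rH^k(X)\cong\rH_{N-k-1}(S^N\setminus X),\quad
H^k(X,Y)\cong H_{N-k}(S^N\setminus Y,S^N\setminus X).
$$
\item[(T2)] \emph{Smale's mapping theorem} \cite{Sma}, with Whitehead's theorem. A proper continuous surjection between locally compact semialgebraic sets is a homotopy equivalence if its fibres are convex polytopes.
\end{description}

Let $S^n_+=\{(x,t)\in S^n\mmid t\geq0\}$. We identify $\R^n$ with the open hemisphere by $x\mapsto(x,1)/\|(x,1)\|$, and $S^{n-1}$ with the equator. Then
$$
\Sh=\{(x,t)\in S^n_+\mmid \exists p\in\pp: A(p)x=t\,b(p)\}=\Ss\cup\KR
$$
is the solution set with the right kernel attached at infinity.

\begin{theorem}\label{thmDual}
For every $m\times n$ system,
\begin{align}\label{eqHom}
\R^n\setminus\Ss\simeq S^{m-1}\setminus\KD,\qquad
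S^{n-1}\setminus\KR\simeq S^{m-1}\setminus\KL.
\end{align}
Moreover, with $d=m-n$, we have for every integer $k$
\begin{align}
H^k_c(\Ss)&\cong\rH^{k+d-1}(\KD),\label{eqC}\\
\rH^k(\KR)&\cong\rH^{k+d}(\KL),\label{eqK}\\
\rH^k(\Sh)&\cong H^{k+d}(\KL,\KD).\label{eqH}
\end{align}
\end{theorem}

\begin{proof}
Let $X$ be the open hemisphere, the closed hemisphere or the equator. Write $z=(x,t)$ and put
$$
\Omega_X=\big\{(z,w)\in X\times S^{m-1}\mmid w^T\big(A(p)x-t\,b(p)\big)>0\ \ \forall p\in\pp\big\}.
$$
These are the separating vectors $w$ from the characterization of $\Ss$ in \cite{Hla2012}. Since $\pp$ is compact, $\Omega_X$ is open in $X\times S^{m-1}$.

We claim that both projections of $\Omega_X$ are homotopy equivalences onto their images. For fixed $z$, a convex combination of admissible vectors $w$ is nonzero, and it is admissible after normalization. A vector admissible for $z$ is also admissible near $z$. Hence a partition of unity gives a continuous admissible choice $\sigma(z)$ on the image of the first projection. Normalizing $(1-s)w+s\sigma(z)$, $s\in[0,1]$, deforms $\Omega_X$ onto the graph of $\sigma$. The second projection is treated in the same way, because $X$ is the set of unit vectors of a convex cone.

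We now find the images. A point $z$ has an admissible $w$ if and only if the compact convex set $\{A(p)x-t\,b(p)\mmid p\in\pp\}$ misses the origin. So the first image is $X\setminus\Sh$. For $X=S^n_+$, strict separation shows that $w$ has an admissible $z$ if and only if
$$
\big\{\big(A(p)^Tw,\,-b(p)^Tw\big)\mmid p\in\pp\big\}\cap\{(0,s)\mmid s\leq0\}=\emptyset,
$$
that is, $w\notin\KD$. By openness, the open hemisphere gives the same image. For the equator, separation from the origin gives the condition $w\notin\KL$. This proves \eqref{eqHom}.

By (T1), applied on both sides,
$$
H^k_c(\Ss)\cong\rH_{n-k-1}(\R^n\setminus\Ss)\cong\rH_{n-k-1}(S^{m-1}\setminus\KD)\cong\rH^{k+d-1}(\KD).
$$
Formula \eqref{eqK} follows likewise. Finally, $S^n\setminus\Sh$ is the union of the relatively closed semialgebraic sets $S^n_+\setminus\Sh$ and $(-S^n_+)\setminus\KR$. They meet in $S^{n-1}\setminus\KR$, and the second one contracts to the south pole. Thus (T1) and excision give
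\begin{align*}
\rH^k(\Sh)&\cong H_{n-k-1}(S^n_+\setminus\Sh,\,S^{n-1}\setminus\KR)\\
&\cong H_{n-k-1}(S^{m-1}\setminus\KD,\,S^{m-1}\setminus\KL)\cong H^{k+d}(\KL,\KD).
\end{align*}
The middle isomorphism comes from the five lemma, applied to the two projections of the pair $(\Omega_{S^n_+},\Omega_{S^{n-1}})$.
\qed\end{proof}

For a real system of rank $r$, formula \eqref{eqK} says that row rank equals column rank. The set $\KD$ is the sphere $S^{m-r-1}$ if $b$ is orthogonal to the left kernel, and a hemisphere otherwise. So \eqref{eqC} is the Fredholm alternative. In the interval case, it has the following consequences.

\begin{corollary}\label{corAlt}
The number of bounded components of $\Ss$ is the rank of $\rH^{m-n-1}(\KD)$. If $m\leq n$, then exactly one of the following holds.
\begin{enumerate}
\item Every $A(p)$ has rank $m$, the set $\Ss$ is contractible, and $\R^n\setminus\Ss\simeq S^{m-1}$.
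\item Some $A(p)$ has smaller rank, and $H^k_c(\Ss)=0$ for all $k\leq n-m$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set $\KD$ is empty if and only if every $A(p)$ has rank $m$. So everything except contractibility follows from \eqref{eqHom} and \eqref{eqC}. In the first case, the set
$$
\Gamma=\{(p,x)\in\pp\times\R^n\mmid A(p)x=b(p)\}
$$
deforms linearly in $x$ onto the graph of the continuous map $p\mapsto A(p)^\dagger b(p)$, where $\dagger$ denotes the pseudoinverse. Hence $\Gamma$ is contractible, and $\Gamma\simeq\Ss$ by (T2).
\qed\end{proof}

For $m=n$, the second case says that no component is bounded, as in Jansson's theorem. For $m=n+1$, the number of bounded components is one less than the number of components of $\KD$.

\begin{example}
Consider the two equations $x=p_1$, $p_2x=1$ with $p\in[-1,1]^2$. The half-kernel is given by $|w_1|\leq|w_2|$, $|w_1|+w_2\geq0$. It consists of an arc and two isolated points. Accordingly, $\Ss=\{-1,1\}$ has two bounded components.
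\end{example}

We turn to the converse of Theorem~\ref{thmDual}. By a \emph{domain} we mean a compact full-dimensional $C^2$ submanifold with (possibly empty) boundary. The next proof adapts the covering argument of Niyogi, Smale and Weinberger \cite{NSW}.

\begin{lemma}\label{lemReal}
Let $M=-M$ be a domain in $S^{N-1}$ whose boundary misses the equator $z_N=0$. There are an $N\times N$ parametric matrix $C(p)$ and a homeomorphism $h$ of $S^{N-1}$, preserving both open hemispheres, such that the right kernel of $C(p)$ is $h(M)$.
\end{lemma}

\begin{proof}
If $\partial M=\emptyset$, take $C=I$ or $C=0$. Otherwise, for $u\in\partial M$ with outer unit normal $\nu(u)$, let $\gamma_u(s)=u\cos s+\nu(u)\sin s$. Choose $r\in(0,\pi/4)$ so small that the arcs $\gamma_u([-2r,2r])$ form a tubular neighbourhood of $\partial M$ missing the equator, with $s$ the signed geodesic distance from $\partial M$. Since $\cos2r<\cos^2r$, there is $\delta\in(0,r/2)$ such that
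\begin{align}\label{eqCos}
\cos2r<\cos r\,\cos(2r-s)\quad\forall s\in[r-2\delta,r].
\end{align}
Take a $\delta$-dense set of points $c_1,\dots,c_J$ in $M$, and put
$$
Q_j=c_jc_j^T-(\cos^2r)I,\quad
\varphi(z)=\sum_{j=1}^J\max\{0,z^TQ_jz\},\quad
2\eps=\cos^2(r-\delta)-\cos^2r.
$$
Then $\varphi\geq2\eps$ within distance $r-2\delta$ of $M$, and $\varphi=0$ at distance at least $r$.

Let $c=\pm c_j$ and $g(s)=c^T\gamma_u(s)$. As $c\in M$, we have
$$
g(s)\cos(2r-s)+g'(s)\sin(2r-s)=g(2r)\leq\cos2r.
$$
By \eqref{eqCos}, $g'(s)<0$ whenever $g(s)\geq\cos r$ and $s\in[r-2\delta,r]$. So on this interval $\varphi(\gamma_u(s))$ is strictly decreasing wherever it is positive. It takes the value $\eps$ at a unique point $s(u)$, which is continuous in $u$ by compactness. On each arc, let $h$ be the piecewise linear map that fixes $\pm2r$ and sends $0$ to $s(u)$. Elsewhere let $h$ be the identity. Then $h(M)=\{\varphi\geq\eps\}$.

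Now put
$$
C=\eps I-\sum_{j=1}^Jp_jQ_j+T,\qquad p_j\in[0,1],
$$
where $T$ is skew-symmetric, and its entries above the diagonal are further parameters of absolute value at most $2(\eps+J)$. For a unit vector $z$, the equation $z^TCz=0$ is solvable in the parameters if and only if $\varphi(z)\geq\eps$. If it holds, then $v=(C-T)z$ is orthogonal to $z$ and $\|v\|\leq\eps+J$. The admissible choice $T=zv^T-vz^T$ then gives $Cz=0$.
\qed\end{proof}

\begin{theorem}\label{thmClass}
A space is homotopy equivalent to $\R^n\setminus\Ss$ for some $m\times n$ system if and only if it is homotopy equivalent to an open semialgebraic subset of
$$
S^{m-1}\ \text{ when } m\leq n,\qquad \R^n\ \text{ when } m>n.
$$
For $m>n$, every domain in $\R^n$ is moreover homeomorphic to the solution set of an $m\times n$ system with $\KR=\emptyset$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eqHom} for $m\leq n$, and is obvious for $m>n$.

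For sufficiency, let $U$ be an open semialgebraic subset of a sphere. By the finiteness theorem \cite[Thm.~2.7.2]{BCR}, $U=\bigcup_i\bigcap_j\{g_{ij}>0\}$ for finitely many polynomials $g_{ij}$. The semialgebraic $C^2$ function $g=\sum_i\prod_j\max\{0,g_{ij}\}^3$ is positive exactly on $U$ and has finitely many critical values. For small $c>0$, the gradient flow shows that $U'=\{g>c\}\simeq U$. The closure of $U'$ lies in $U$, and its complement is a domain.

Let $m>n$, and regard $U\subseteq\R^n$ as a subset of the open hemisphere of $S^n$. Apply Lemma~\ref{lemReal} to $M=S^n\setminus(U'\cup-U')$ and write $C(p)=(A(p)\mid-b(p))$. This system of $n+1$ equations has $\R^n\setminus\Ss=h(U')$. For a domain $M_0\subseteq\R^n$, the choice $M=M_0\cup-M_0$ gives $\Ss=h(M_0)$ and $\KR=\emptyset$. In both cases we append zero equations as needed.

Let $m\leq n$ and $U\subseteq S^{m-1}$. If $U=\emptyset$, take the zero system. Otherwise $M_0=S^{m-1}\setminus U'$ misses a point. After a diffeomorphism of the sphere, it lies in the hemisphere $w_m>0$. Apply Lemma~\ref{lemReal} to $M_0\cup-M_0$, and put $A(p)=(C(p)^T\mid0)$ and $b=e_m$. Then $\KD=h(M_0)$, and \eqref{eqHom} gives $\R^n\setminus\Ss\simeq h(U')\simeq U$.
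\qed\end{proof}

One equation therefore makes a large difference. By Corollary~\ref{corAlt}, a nonempty bounded solution set of a square system is contractible. With one more equation, it can have the topology of any domain.

\section{Special cases}\label{sSpec}

\subsection{Nondegenerate systems}

Formula \eqref{eqH} describes $\Sh$, and this set can differ essentially from $\Ss$.

\begin{example}\label{exDeg}
For $px=1$, $p\in[0,1]$, we have $\Ss=[1,\infty)$, $\KR=\KL=\{\pm1\}$ and $\KD=\{1\}$. The kernel vector $-1$ is an isolated point of $\Sh$. The example also shows that the converse inclusions stated in \cite[Thm.~3, Props.~1 and~2]{Hla2020} need an additional hypothesis. We do not use them.
\end{example}

We call a system \emph{nondegenerate} if the following holds. Whenever $p\in\pp$ and nonzero vectors $y,w$ satisfy $A(p)y=0$ and $A(p)^Tw=0$, there is $k\geq1$ with $|p_k|<1$ and $w^TA^{(k)}y\neq0$. The right-hand side plays no role here.

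Equivalently, $0$ is a regular value of $(p,y)\mapsto A(p)y$ on $F\times S^{n-1}$ for every relatively open face $F$ of $\pp$. The map $A^{(0)}\mapsto A^{(0)}y$ is onto for $y\neq0$. By the transversality theorem \cite[Sect.~2.3]{GP}, for any fixed $A^{(1)},\dots,A^{(K)}$ the system is thus nondegenerate for almost every midpoint matrix $A^{(0)}$. For $m=n$, the same argument applies to almost every symmetric $A^{(0)}$.

\begin{theorem}\label{thmGen}
For a nondegenerate system, the following statements hold.
\begin{enumerate}
\item The set $\KR$ consists of all limits of $x/\|x\|$ for $x\in\Ss$, $\|x\|\to\infty$. For all large $\kappa$, we have $\{x\in\Ss\mmid\|x\|\geq\kappa\}\simeq\KR$.
\item We have $\rH^k(\Ss)\cong H^{k+m-n}(\KL,\KD)$ for every $k$.
\item If $m<n$, then $\Ss$ is nonempty and connected. If $m=n$, then $\Ss$ has exactly $1+\ell$ components, where $\ell$ is the number of components of $\KL$ disjoint from $\KD$. Moreover, $\ell$ is at most half the number of components of $\KR$.
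\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Theta(p,y,t)=A(p)y-t\,b(p)$ on $\R^K\times S^{n-1}\times\R$. Let $E$ be the set of its zeros with $p\in\pp$, and let $E_0=E\cap\{t=0\}$. A point of $E$ with $t>0$ represents the solution $x=y/t$.

We construct a smooth vector field $\xi$ near $E_0$ such that
$$
\xi\Theta=0,\qquad \xi t=1,\qquad \xi p_k=0\ \text{ wherever } |p_k|=1.
$$
At a point of $E_0$, the derivative of $\Theta$ with respect to $y$ and to those $p_k$ with $|p_k|<1$ is onto. In a neighbourhood, it stays onto and these parameters stay inside $(-1,1)$. There we obtain $\xi$ by moving only these variables and $t$. The conditions are affine in $\xi$, so a partition of unity combines the local fields.

The flow of $\xi$ preserves $\Theta$ and the hyperplanes $p_k=\pm1$, and hence $E$. By compactness, for small $\tau>0$ it identifies $E\cap\{0\leq t\leq\tau\}$ with $E_0\times[0,\tau]$, respecting $t$. So every $y\in\KR$ is a limit direction. The converse follows from compactness of $\pp$. Applying (T2) to the maps that forget $p$ gives the rest of statement~1.

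Let $\widehat{\Gamma}\subseteq\pp\times S^n_+$ be defined by $A(p)x=t\,b(p)$. We have just shown that its part at infinity has a collar. Hence $\Gamma\simeq\widehat{\Gamma}$, and (T2) yields $\Ss\simeq\Sh$. Statement~2 now follows from \eqref{eqH}.

The counts in statement~3 are the cases $k=-1$ and $k=0$ of statement~2. If a component $C$ of $\KL$ misses $\KD$, then the component $-C$ lies in $\KD$. So $\ell$ is at most half the number of components of $\KL$. For $m=n$, the sets $\KL$ and $\KR$ have equally many components by \eqref{eqK}.
\qed\end{proof}

\subsection{Ordinary interval systems}

An ordinary system has at most $2^n$ components, since $\Ss$ is convex in each orthant. The square system $[-1,1]x_i=1$, $i=1,\dots,n$, attains this number. For almost every midpoint matrix, the maximum is about half as large.

\begin{proposition}
The solution set of a nondegenerate ordinary $n\times n$ system has at most $2^{n-1}+1$ components. The bound is attained for every $n$.
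\end{proposition}

\begin{proof}
The left kernel is described by $|(A^c)^Tw|\leq(A^\Delta)^T|w|$, so its part in each orthant is connected or empty. Hence $\ell\leq2^{n-1}$ in Theorem~\ref{thmGen}.

For sharpness, take $A^c=I$ and choose $A^\Delta$ so that the description reads $|w_i|\leq2|w_{i+1}|$, with indices modulo $n$. No unit solution has a zero entry, and all vectors in $\{\pm1\}^n$ satisfy the inequalities strictly. Both properties survive a small perturbation of $A^c$, which we choose to make the system nondegenerate. Then $\KL$ has one component in each open orthant. For $b=e_1$, exactly $2^{n-1}$ of them miss $\KD$.
\qed\end{proof}

\subsection{Regular systems}

For a regular system, $\Ss$ is compact and contractible. Under a rank condition, we can determine it up to homeomorphism. Let $G(x)\in\R^{n\times K}$ have the columns $A^{(k)}x-b^{(k)}$, $k=1,\dots,K$.

\begin{theorem}\label{thmBall}
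If the system is regular and $G(x)$ has rank $n$ for every $x\in\Ss$, then some homeomorphism of $\R^n$ maps $\Ss$ onto the closed unit ball.
\end{theorem}

The rank condition holds, whatever the dependencies in the matrix, if each entry of the right-hand side has a parameter that occurs nowhere else. It cannot be dropped: the regular system $x_1=p_1$, $x_2=p_2x_1$ has the solution set $|x_2|\leq|x_1|\leq1$. For ordinary systems with $b^\Delta>0$, a homeomorphism of $\Ss$ with a cube can be read off from Rohn's unique solvability theorem \cite{Roh}.

We will represent the boundary of $\Ss$ as the zero set of the value of a game. Let $X$ be a Nash (that is, smooth semialgebraic) manifold, and let $P,W$ be nonempty compact convex semialgebraic sets. A \emph{game} on $X$ is a function $\Phi(x,p,w)$ that is affine in $p\in P$ and affine in $w\in W$, with Nash functions of $x$ as coefficients. Its \emph{value} and its \emph{zero set} are
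$$
f(x)=\min_{p\in P}\max_{w\in W}\Phi(x,p,w),\qquad Z=f^{-1}(0).
$$
The value is continuous and semialgebraic. By the minimax theorem, the saddle points of $\Phi(x,\cdot,\cdot)$ form a product of two nonempty convex sets. We call the game \emph{noncritical} if $\nabla_x\Phi(x,p,w)\neq0$ for every $x\in Z$ and every saddle point $(p,w)$ at $x$. The gradient is taken along $X$.

\begin{lemma}\label{lemDef}
Let $\Phi_\tau$, $\tau\in[0,1]$, be noncritical games on $X$ that depend polynomially on $\tau$. If $\{(x,\tau)\mmid|f_\tau(x)|\leq c\}$ is compact for some $c>0$, then $Z_0\simeq Z_1$.
\end{lemma}

\begin{proof}
For $\eps>0$, put
$$
g_\tau(x)=\min_{p\in P}\max_{w\in W}\big(\Phi_\tau(x,p,w)+\eps\|p\|^2-\eps\|w\|^2\big).
$$
By strong convexity and concavity, the saddle point is unique and locally Lipschitz in $(x,\tau)$. Hence $g$ has a locally Lipschitz derivative in $(x,\tau)$, namely the derivative of $\Phi$ at the saddle point. As $\eps\to0$, we have $g\to f$ uniformly, and limits of these saddle points are saddle points of the original games. By compactness, we may decrease $c$ so that $\nabla_xg_\tau\neq0$ on $\{|f_\tau|\leq c\}$ for all $\tau$ and all small $\eps$.

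Choose $a\in(0,c/5)$ so small that $Z_\tau\subseteq\{|f_\tau|\leq2a\}$ is a homotopy equivalence for $\tau=0,1$. This is possible because $|f_\tau|$ is semialgebraic \cite{BCR,Dur}. Fix a small $\eps$ with $|g-f|\leq a$. The flow of $\nabla g_\tau/\|\nabla g_\tau\|^2$ deforms the compact bands $\{|g_\tau|\leq a\}$ and $\{|g_\tau|\leq3a\}$ onto $g_\tau^{-1}(0)$. For $\tau=0,1$, consider the chain
$$
Z_\tau\subseteq\{|g_\tau|\leq a\}\subseteq\{|f_\tau|\leq2a\}\subseteq\{|g_\tau|\leq3a\}.
$$
Both compositions of two consecutive inclusions are homotopy equivalences, so all three inclusions are. Thus $Z_\tau\simeq g_\tau^{-1}(0)$. Finally, the flow of $\dot x=-(\partial_\tau g_\tau)\nabla g_\tau/\|\nabla g_\tau\|^2$ maps $g_0^{-1}(0)$ homeomorphically onto $g_1^{-1}(0)$.
\qed\end{proof}

A subset $Z$ of an $N$-manifold is a \emph{locally flat hypersurface} if each of its points has a neighbourhood $O$ with $(O,O\cap Z)$ homeomorphic to $(\R^N,\R^{N-1})$. We use the following consequence of the topological Poincar\'e theorem \cite{Fre,MT,New} and of Brown's Schoenflies theorem \cite{Bro1,Bro2}.

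\begin{description}
\item[(T3)] Let $N\geq1$, and let $Z\subseteq S^N$ be a compact locally flat hypersurface with $Z\simeq S^{N-1}$. Then some homeomorphism of $S^N$ maps $Z$ onto the equator.
\end{description}

\begin{lemma}\label{lemFlat}
The zero set of a noncritical game is a locally flat hypersurface.
\end{lemma}

\begin{proof}
We use induction on $N=\dim X$. For $N=0$, the zero set is empty. Let $N\geq1$. In a Nash chart, we may assume that $X$ is open in $\R^N$ and that the point under consideration is $0\in Z$. Let $P_0\times W_0$ be the set of saddle points at $0$, and fix $(p^0,w^0)$ in it. For $\tau\in[0,1]$, write $p_\tau=p^0+\tau(p-p^0)$, $w_\tau=w^0+\tau(w-w^0)$ and
\begin{align*}
\Psi_\tau(x,p,w)&=\Phi(x,p_\tau,w_\tau)-\Phi(0,p_\tau,w_\tau),\\
\Phi_\tau(x,p,w)&=\Phi(0,p,w)+\Psi_\tau(x,p,w).
\end{align*}
These are games, and $\Phi_1=\Phi$. The value $f_0(x)=\Phi(x,p^0,w^0)$ is smooth, vanishes at $0$, and has a nonzero gradient there.

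We claim that for small $\delta>0$, all the games $\Phi_\tau$ are noncritical on the sphere $S_\delta=\{\|x\|=\delta\}$. Suppose not. Then there are nonzero $x^j\to0$, numbers $\tau_j$ and saddle points $(p^j,w^j)$ of $\Phi_{\tau_j}(x^j,\cdot,\cdot)$ with value zero, such that $\nabla_x\Phi_{\tau_j}(x^j,p^j,w^j)$ is a multiple of $x^j$. Along a subsequence,
$$
x^j/\|x^j\|\to v,\qquad \tau_j\to\tau,\qquad (p^j,w^j)\to(p,w)\in P_0\times W_0.
$$
The gradients converge to $u=\nabla_x\Phi(0,p_\tau,w_\tau)$, which is a multiple of $v$. By convexity $(p_\tau,w_\tau)\in P_0\times W_0$, so $u\neq0$. The saddle point inequalities give
$$
\Phi_{\tau_j}(x^j,p^j,w)\leq0\leq\Phi_{\tau_j}(x^j,p,w^j),\qquad
\Phi(0,p^j,w)\geq0\geq\Phi(0,p,w^j).
$$
Subtracting, we obtain
$$
\Psi_{\tau_j}(x^j,p^j,w)\leq0\leq\Psi_{\tau_j}(x^j,p,w^j).
$$
After division by $\|x^j\|$, both outer terms tend to $u^Tv$. Hence $u^Tv=0$, a contradiction.

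Fix a small $\delta$. By induction, $Z\cap S_\delta$ is a locally flat hypersurface in $S_\delta$. If $N=1$, it is empty for all small $\delta$, so $0$ is isolated in $Z$, as required. If $N\geq2$, Lemma~\ref{lemDef} gives
$$
Z\cap S_\delta\simeq f_0^{-1}(0)\cap S_\delta\cong S^{N-2}.
$$
By (T3), the pair $(S_\delta,Z\cap S_\delta)$ is homeomorphic to $(S^{N-1},S^{N-2})$. By the local conic structure of semialgebraic sets \cite[Thm.~9.3.6]{BCR}, the ball of radius $\delta$, together with its intersection with $Z$, is homeomorphic to the cone over this pair. So $Z$ is locally flat at $0$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thmBall}]
For $\kappa>0$, consider the games on $\R^n$
$$
\Phi_\tau\big(x,(p,s),w\big)=s-1+w^T\big(A(\tau p)x-b(\tau p)\big),\quad
\|p\|_\infty\leq s\leq1,\ \ \|w\|\leq\kappa.
$$
Their values are
$$
f_\tau(x)=\min_{p\in\pp}\big(\|p\|_\infty-1+\kappa\|A(\tau p)x-b(\tau p)\|\big).
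$$

We first show that $\Ss=\{f_1\leq0\}$ for large $\kappa$. Clearly $f_1\leq0$ on $\Ss$. Since $\Ss$ is compact, it has a neighbourhood $O$ on which $G(x)$ has rank $n$ and $\|G(x)^\dagger\|\leq\gamma$ for some $\gamma$. Let $f_1(x)\leq0$, with minimizer $p$ and residual $r=A(p)x-b(p)$. Then $\kappa\|r\|\leq1-\|p\|_\infty$. The point $x-A(p)^{-1}r$ lies in $\Ss$, and the inverses are uniformly bounded. So for a sufficiently large $\kappa\geq\gamma$, every such $x$ lies in $O$. The parameter $p'=p-G(x)^\dagger r$ then satisfies
$$
A(p')x=b(p'),\qquad \|p'\|_\infty\leq\|p\|_\infty+\gamma\|r\|\leq1.
$$
Hence $x\in\Ss$. We fix such a $\kappa$.

Each game $\Phi_\tau$ is noncritical. Indeed, a saddle point with $w=0$ has value $-1$, and for $w\neq0$ the gradient $A(\tau p)^Tw$ is nonzero by regularity. Regularity also gives $f_\tau(x)\to\infty$ as $\|x\|\to\infty$, uniformly in $\tau$. The set $Z_0$ is the ellipsoid $\kappa\|A(0)x-b(0)\|=1$. By Lemmas~\ref{lemDef} and~\ref{lemFlat}, $Z_1$ is a compact locally flat hypersurface with $Z_1\simeq S^{n-1}$.

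By (T3), a homeomorphism of $\R^n\cup\{\infty\}$ maps $Z_1$ onto the unit sphere. Composing with a homeomorphism that preserves this sphere, we may assume that it fixes $\infty$. On each of the two components of the complement of $Z_1$ in $\R^n\cup\{\infty\}$, the sign of $f_1$ is constant. It is positive near $\infty$ and negative at $A(0)^{-1}b(0)$. Therefore $\Ss=\{f_1\leq0\}$ is mapped onto the closed unit ball.
\qed\end{proof}

\section{Extensions}\label{sExt}

For inequalities, the duality becomes a topological form of the Farkas lemma. Let $\Ss^{\leq}=\{x\in\R^n\mmid\exists p\in\pp: A(p)x\leq b(p)\}$.

\begin{proposition}
We have $\R^n\setminus\Ss^{\leq}\simeq\{w\in S^{m-1}\mmid w\geq0\}\setminus\KD$.
\end{proposition}

\begin{proof}
A point $x$ lies outside $\Ss^{\leq}$ if and only if its set of residuals misses the nonpositive orthant. By separation, this means that some $w\geq0$ has $w^T(A(p)x-b(p))>0$ for all $p\in\pp$. Now repeat the proof of \eqref{eqHom} with $w$ restricted to the nonnegative orthant.
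\qed\end{proof}

The proofs of Theorem~\ref{thmDual} and Corollary~\ref{corAlt} remain valid when $\pp$ is any nonempty convex polytope. For instance, the value functions of the memoryless stochastic policies of a finite discounted partially observable Markov decision process form the solution set of a regular system over a polytope \cite{AM}. That set is therefore contractible.

On the other hand, the results do not carry over to AE solutions, in which some parameters are quantified universally.

\begin{example}
Consider the regular system $x_1=p_1$, $p_2x_1+x_2=q$. Require that for every $q\in[-\frac12,\frac12]$ there is $p\in[-1,1]^2$ satisfying the equations. The AE solutions are described by $|x_2|+\frac12\leq|x_1|\leq1$. They form two disjoint triangles, although both kernels are empty.
\end{example}

\section{Conclusion}

The right kernel alone does not decide unboundedness of a parametric solution set. One half of the left kernel, however, always determines the homotopy type of its complement and the number of its bounded components. For nondegenerate systems, the kernels also determine its cohomology and its shape at infinity. For square systems, the solution set is contractible in the regular case, and a ball under the additional rank condition, while in the singular case it has no bounded component. Our realization of homotopy types may use many parameters. The classification for a prescribed number of parameters, or for a prescribed structure such as symmetry, is left open.

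\end{document}
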